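\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\msg}{\mathrm{msg}}
\newcommand{\llo}{L^{\mathrm{lower}}}
\newcommand{\lup}{L^{\mathrm{upper}}}
\DeclareMathOperator{\avg}{avg}

\title{A Short Proof of the One-Round Load Bound\\ for Parallel Query Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the number of bits that a server must receive when $p$ servers
evaluate a full conjunctive query without self-joins in one round, and each
relation is initially held by a separate sender. Beame, Koutris and Suciu used
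fractional edge packings to bound the expected number of answers that a server
can report on a random matching database. Their bound allows arbitrary messages
and assumes that no false answer is reported. Its proof combines entropy
estimates with Friedgut's inequality.

We give a self-contained proof that consists of one inclusion probability and
three applications of the arithmetic-geometric mean inequality. It treats all
relation sizes and packings together, and improves the constant for large
domains from $4$ to $2$. When the relations are perfect matchings, the original
statement has constant $1$. We prove this with relation size measured by
entropy, and show that it fails with size measured by the plain encoding.

We also give short proofs of the extension to randomized algorithms and of the
matching upper bound for data with sufficiently small degrees.
\end{abstract}

\section{Introduction}
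\label{sec:intro}

When a join is evaluated on a cluster, tuples that begin on different machines
have to be brought together, and moving them is often the main expense. The
\emph{Massively Parallel Communication} (MPC) model measures this expense by the
number of rounds and by the \emph{load}, which is the largest number of bits
that any server receives in a round.

The central theorem of Beame, Koutris and Suciu~\cite{BKS16} determines the load
needed for one round on data without skew. For a full conjunctive query whose
relations have sizes $M_1,\dots,M_\ell$ in bits, that load is, up to a constant
factor,
\[
  \max_{\bu}\left(\frac{\prod_j M_j^{u_j}}{p}\right)^{1/\sum_j u_j},
\]
where $\bu$ ranges over the fractional edge packings of the query. The upper
bound comes from the HyperCube algorithm. The lower
bound~\cite[Theorem~3.5]{BKS16} is the harder half, because a message may encode
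anything about the relation from which it is sent. It also says more than the
formula does: it bounds the fraction of the answers that each server can report.

\paragraph{Contributions}
We give a short proof of this lower bound (Theorem~\ref{th:lower}). As
in~\cite{BKS16}, the relations are independent random matchings held by separate
input servers, and only true answers may be reported. We keep the original
outline, in which one first bounds what a server knows about each relation and
then combines these bounds. Each of the two steps becomes a single paragraph.

First, a message that certifies $t$ tuples is sent only when those $t$ tuples
are present, and the probability of this is exponentially small in $t$. Summing
over the possible messages shows that few tuples are certified on average.

Second, we condition on a candidate tuple being an answer, and ask for the
probability that the server knows its $j$-th part. This is a function $g_j$ with
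values in $[0,1]$, and the fraction of answers reported is at most the average
of $\prod_j g_j\le\prod_j g_j^{u_j}$. We then average out one variable at a
time. The packing constraint at a variable is exactly the condition on the
weights in the arithmetic-geometric mean inequality.

For example, take the triangle query with three relations of size $M$ over a
large domain, and a server of load $L$. The first step shows that each $g_j$ has
average at most $2L/M$. The second, with weights $(1/2,1/2,1/2)$, shows that the
server reports at most a fraction $(2L/M)^{3/2}$ of the triangles. Hence $p$
servers need load $\Omega(M/p^{2/3})$.

We also give short proofs of the results that accompany the lower bound: its
randomized version, the analysis of HyperCube under a degree condition, and the
equality of the two bounds. Table~\ref{tab:roadmap} lists what is replaced. The
lemmas we use have precedents, which we credit in Section~\ref{sec:related}, but
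each is proved here in full. We do not treat the results of~\cite{BKS16} on
skewed data or on multiple rounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.19\textwidth}|p{0.40\textwidth}|p{0.31\textwidth}|}
\hline
Step & Proof in~\cite{BKS16} & Proof here\\ \hline
Knowledge of a relation &
entropy chain rule; estimates for factorials, binomials and binary entropy; two
regimes of domain size &
one inclusion probability (Lemma~\ref{lem:relation})\\ \hline
Knowledge of the query &
Friedgut's inequality (cited); an extended query; a limit for zero weights &
averaging one variable at a time (Lemma~\ref{lem:average})\\ \hline
Randomization &
second moment; Paley--Zygmund; conditioning; Yao's lemma &
averaging over the random bits (Theorem~\ref{th:random})\\ \hline
Equality of the bounds &
duality and a nonlinear change of variables &
duality at a fixed load (Theorem~\ref{th:equal})\\ \hline
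\end{tabular}
\caption{The steps of the argument. The first two rows are the lower bound itself.}
\label{tab:roadmap}
\end{table}

\paragraph{Organization}
Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:one}
contains the upper bound, the lower bound and their equality; the lower bound,
in Section~\ref{sec:lower}, does not depend on the other two.
Section~\ref{sec:related} discusses earlier work, and Appendix~\ref{sec:hashing}
proves the hashing lemma needed for the upper bound.

\section{Model}
\label{sec:model}

We work in the setting of~\cite{BKS16}. Logarithms are to base $2$, and $0^0=1$.

\subsection{Massively Parallel Communication}

The input consists of relations $S_1,\dots,S_\ell$ over a domain $[n]$, where
$n\ge2$. Relation $S_j$ has arity $a_j\ge1$ and $m_j\ge1$ tuples, and its size
in bits is $M_j=a_jm_j\log n$. These parameters are known to everyone.

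\paragraph{Input Servers}
Each relation is held by its own \emph{input server}. In one round, the input
server for $S_j$ sends to each of $p$ servers a message that is an arbitrary
function of $S_j$. Each of the $p$ servers then reports a set of tuples, which
is an arbitrary function of the $\ell$ messages it received. The output $A(I)$
of the algorithm on the database $I$ is the union of these sets. It may be
incomplete, but it must always consist of true answers.

A server $s$ has \emph{load} $L_s$ if it never receives more than $L_s$ bits,
and we write $L=\max_sL_s$. As in~\cite{BKS16}, $b$ bits distinguish at most
$2^b$ possibilities.\footnote{If the length of a message may carry information
for free, a message of at most $b$ bits has at most $2^{b+1}-1\le4^b$ values.
Our lower bounds then hold with the load doubled.}
Suppose that the message from $S_j$ to $s$ takes $N_j$ different values. The
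relations can be chosen separately, so all $\prod_jN_j$ combinations occur, and
\begin{equation}\label{eq:budget}
  \sum_{j=1}^{\ell}\log N_j\le L_s .
\end{equation}

\paragraph{Randomization}
A randomized algorithm has public random bits that are independent of the
input. For each value of those bits it is a deterministic algorithm as above.
It \emph{succeeds} if it reports every answer.

\subsection{Conjunctive Queries}

We fix a full conjunctive query without self-joins,
\[
  q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell),
\]
which need not be connected. The variables within an atom are distinct, as the
proof in~\cite{BKS16} also assumes. We write $i\in S_j$ if $x_i$ occurs in the
$j$-th atom, and $\bx_{S_j}$ for the projection of $\bx\in[n]^k$ to that atom.
Thus $\bx$ belongs to the set of answers $q(I)$ if and only if
$\bx_{S_j}\in S_j$ for all $j$.

\paragraph{Fractional Edge Packing}
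A \emph{packing} is a vector $\bu=(u_1,\dots,u_\ell)$ of nonnegative weights
with
\begin{equation}\label{eq:packing}
  \sum_{j:\,i\in S_j}u_j\le1\qquad\text{for every }i\in[k].
\end{equation}
In particular $u_j\le1$ for all $j$. For a nonzero packing, put $u=\sum_ju_j$ and
\[
  L(\bu,\bM,p)=\Big(\frac1p\prod_{j}M_j^{u_j}\Big)^{1/u},
  \qquad
  \llo=\max_{\bu\ne0}L(\bu,\bM,p).
\]
If $u<1$, then $\bu/u$ is also a packing and gives a value at least as large. So
the maximum is attained, by compactness, at a packing with $u\ge1$.

\subsection{The AM--GM Inequality}

The lower bound relies only on the weighted inequality of arithmetic and
geometric means: if $z_j,w_j\ge0$ and $\sum_jw_j=1$, then
$\prod_jz_j^{w_j}\le\sum_jw_jz_j$.

\section{One Round without Skew}
\label{sec:one}

A relation is a \emph{matching} if no value is repeated within a column. A
\emph{matching database} is one in which every relation is a matching.

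\subsection{The HyperCube Algorithm}
\label{sec:upper}

The HyperCube algorithm~\cite{AU10,BKS13} takes positive integer \emph{shares}
$p_1,\dots,p_k$ whose product is at most $p$, and uses one server for each point
of $[p_1]\times\dots\times[p_k]$. It draws independent, fully random functions
$h_i:[n]\to[p_i]$. A tuple of $S_j$ goes to every server whose $i$-th coordinate
is the hash of the tuple's $x_i$-value for all $i\in S_j$. Each answer $\bx$ is
then found at the server $(h_1(x_1),\dots,h_k(x_k))$.

For a set $U$ of variables, write $p_U=\prod_{i\in U}p_i$. A relation with $m$
tuples is \emph{$\beta$-light} for the given shares if, for every set $U$ of its
variables, at most $\beta^{|U|}m/p_U$ tuples have any given values on $U$. The
next lemma is proved in Appendix~\ref{sec:hashing}.

\begin{lemma}\label{lem:hashing}
Let $S_j$ be $\beta$-light and let $d\ge1$ be an integer. The probability that a
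given server receives more than $2(1+\beta d)^{a_j}m_j/p_{S_j}$ tuples of $S_j$
is at most $2^{-d}$.
\end{lemma}

\paragraph{Choosing the Shares}
Allow the shares to be real numbers, and define
\[
  \lup=\min\Big\{\max_j\frac{M_j}{p_{S_j}}\ :\
       p_1,\dots,p_k\ge1,\ \prod_ip_i\le p\Big\}.
\]
After taking logarithms, this is the linear program for the shares
in~\cite{BKS16}, where it is assumed that $M_j\ge p$.

\begin{theorem}[Upper Bound]\label{th:upper}
Suppose that every relation is $\beta$-light for real shares $p_i$ that attain
$\lup$. Let $0<\eta<1$, $d=\lceil\log(p\ell/\eta)\rceil$ and $a=\max_ja_j$. With
probability at least $1-\eta$, HyperCube with shares $\lfloor p_i\rfloor$ sends
$O\big((1+\beta d)^{a}\lup\big)$ bits to each server. The implied constant
depends only on $q$.
\end{theorem}

\begin{proof}
Rounding down preserves lightness and reduces $p_{S_j}$ by a factor of at most
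$2^{a_j}$. Apply Lemma~\ref{lem:hashing} to each of the at most $p\ell$ pairs of
a server and a relation.
\end{proof}

To make this a worst-case bound on the load, the input servers drop any tuples
beyond the limit in the lemma; the algorithm then succeeds with probability at
least $1-\eta$. The load is $O(\lup)$ when $\beta\le1/d$. This includes all
matching databases with $m_j\ge p\,d^{a_j}$ for every $j$.

\subsection{The Lower Bound}
\label{sec:lower}

Let $n\ge\max_jm_j$. We draw the database $I$ by choosing each $S_j$
independently and uniformly among the matchings with $m_j$ tuples in
$[n]^{a_j}$. Define $\bB=(B_1,\dots,B_\ell)$ by
\[
  B_j=m_j\Big(\log\frac{n}{m_j}+(a_j-1)\frac{\log n!}{n}\Big).
\]
This is positive unless $a_j=1$ and $m_j=n$, in which case $S_j$ has only one
possible value.

\begin{theorem}[Lower Bound]\label{th:lower}
Suppose that all $B_j$ are positive, and let $\bu$ be a nonzero packing of $q$
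with total weight $u$. In any deterministic one-round algorithm, the expected
number of answers reported by a server of load $L_s$ is at most
\begin{equation}\label{eq:one}
  \frac{(L_s/u)^{u}}{\prod_jB_j^{u_j}}\cdot\E|q(I)| .
\end{equation}
Consequently the $p$ servers together satisfy
\begin{equation}\label{eq:all}
  \E|A(I)|\le\Big(\frac{L}{u\cdot L(\bu,\bB,p)}\Big)^{u}\cdot\E|q(I)| .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $n\ge\max_jm_j^2$, then both bounds hold with $M_j/2$ in place of
$B_j$.
\item[(b)] If $n=m_1=\dots=m_\ell$ and all $a_j\ge2$, then
$B_j=(a_j-1)\log n!$ is exactly the entropy of $S_j$. Both bounds also hold with
$M_j/4$ in place of $B_j$.
\end{enumerate}
\end{theorem}

Part (a) is the main statement of~\cite[Theorem~3.5]{BKS16}, which has $M_j/4$
where we have $M_j/2$. Part (b) is the final clause of that theorem, with a
correction that we explain in Section~\ref{sec:discussion}.

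We derive the randomized bound first, and then prove the theorem.

\begin{theorem}\label{th:random}
Let $n\ge\max_jm_j^2$ and $0<\delta\le1/2$. For every randomized one-round
algorithm with load $L\le\delta\llo$, there is a matching database with the
given cardinalities on which it succeeds with probability at most $2\delta$.
\end{theorem}

\begin{proof}
Choose a packing with $u\ge1$ that attains $\llo$. For each value of the random
bits, Theorem~\ref{th:lower}(a) gives
$\E|A(I)|\le(2\delta/u)^u\,\E|q(I)|\le2\delta\,\E|q(I)|$. The same therefore
holds on average over the random bits. But if the algorithm succeeded with
probability greater than $2\delta$ on every $I$, that average would exceed
$2\delta\,\E|q(I)|$, since $\E|q(I)|>0$.
\end{proof}

This implies~\cite[Theorem~3.7]{BKS16}, which requires $q$ to be connected and
bounds the success probability by $9(4\delta)^{1/\tau^*}$ for small $\delta$.
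Here $\tau^*\ge1$ is the largest total weight of a packing.

\subsubsection{What a Server Knows about One Relation}

Fix a server $s$, and let $\msg_j(S_j)$ be the message it receives from $S_j$.
For each of the $N_j$ possible messages $z$, let $K_j(z)$ be the intersection of
all the matchings that produce $z$. Following~\cite{BKS16}, we call
$K_j=K_j(\msg_j(S_j))$ the set of \emph{known} tuples. It is a subset of $S_j$
and depends only on $S_j$.

\begin{lemma}\label{lem:relation}
$\E|K_j|/m_j\le(\log N_j)/B_j$.
\end{lemma}

\begin{proof}
Drop the subscript $j$, put $\gamma=B/m$, and write
$(n)_t=n(n-1)\cdots(n-t+1)$. We can generate $S$ as
$\{(v,\pi_2(v),\dots,\pi_a(v)):v\in V\}$, where $V$ is a uniform $m$-subset of
$[n]$ and the $\pi_i$ are uniform permutations, all independent. Hence a fixed
matching $T$ with $t\le m$ tuples satisfies
\begin{equation}\label{eq:inclusion}
  \P(T\subseteq S)=\frac{(m)_t}{(n)_t}\cdot\frac{1}{(n)_t^{\,a-1}}
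  \le\Big(\frac mn\Big)^{t}(n!)^{-(a-1)t/n}=2^{-\gamma t}.
\end{equation}
Here $(n)_t\ge(n!)^{t/n}$ because $(n)_t$ is the product of the $t$ largest
factors of $n!$. The message $z$ is sent only if $K(z)\subseteq S$, so
$\P(\msg=z)\le2^{-\gamma|K(z)|}$. By AM--GM with weights $\P(\msg=z)$,
\[
  2^{\gamma\,\E|K|}\le\sum_z\P(\msg=z)\,2^{\gamma|K(z)|}\le N. \qedhere
\]
\end{proof}

\subsubsection{What a Server Knows about the Query}

Write $\avg$ for the average over all $\bx\in[n]^k$. The next lemma is a case of
Finner's inequality~\cite{Finner92}.

\begin{lemma}\label{lem:average}
Let $\bu$ be a packing, and let each $g_j:[n]^k\to[0,\infty)$ depend only on the
variables of $S_j$. Then
$\avg\prod_jg_j^{u_j}\le\prod_j(\avg g_j)^{u_j}$.
\end{lemma}

\begin{proof}
Discard the atoms with $u_j=0$. Choose a variable $x_i$, and let $\bar g_j$ be
the average of $g_j$ over $x_i$. We claim that, for any fixed values of the
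other variables, the average of $\prod_jg_j^{u_j}$ over $x_i$ is at most
$\prod_j\bar g_j^{\,u_j}$. If some $\bar g_j$ is zero, then both quantities are
zero. Otherwise the ratio $r_j=g_j/\bar g_j$ has average $1$ over $x_i$, and is
identically $1$ unless $i\in S_j$. By~\eqref{eq:packing} and AM--GM, with the
unused weight placed on the number $1$,
\[
  \prod_jr_j^{u_j}\le1+\sum_{j:\,i\in S_j}u_j(r_j-1).
\]
The right side has average $1$ over $x_i$, which proves the claim.

So replacing every $g_j$ by $\bar g_j$ does not decrease the left side of the
lemma, and it preserves both the hypothesis and the right side. Once this is
done for $i=1,\dots,k$, the functions are constant and the two sides are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If $s$ reports $\bx$, then $\bx_{S_j}\in K_j$ for every $j$. Indeed, $s$ would
still report $\bx$ if we replaced $S_j$ by any matching with the same message,
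so every such matching contains $\bx_{S_j}$.

By symmetry $\P(\bx_{S_j}\in S_j)=m_j/n^{a_j}$, and so
$\E|q(I)|=n^k\prod_j(m_j/n^{a_j})$. Since $K_j\subseteq S_j$, we may define
\[
  g_j(\bx)=\P(\bx_{S_j}\in K_j\mid\bx_{S_j}\in S_j)
          =\frac{n^{a_j}}{m_j}\,\P(\bx_{S_j}\in K_j).
\]
Then $0\le g_j\le1$ and $\avg g_j=\E|K_j|/m_j$. The sets $K_j$ are independent,
so the expected number of answers reported by $s$ is at most
\[
  \sum_{\bx\in[n]^k}\prod_j\P(\bx_{S_j}\in K_j)=\E|q(I)|\cdot\avg\prod_jg_j .
\]
Using $g_j\le g_j^{u_j}$, then Lemma~\ref{lem:average}, then
Lemma~\ref{lem:relation}, we get
\[
  \avg\prod_jg_j
  \le\prod_j\Big(\frac{\E|K_j|}{m_j}\Big)^{u_j}
  \le\prod_j\Big(\frac{\log N_j}{B_j}\Big)^{u_j}.
\]
Finally, AM--GM with weights $u_j/u$, together with $u_j\le1$
and~\eqref{eq:budget}, gives
\[
  \prod_j(\log N_j)^{u_j}\le\Big(\frac1u\sum_ju_j\log N_j\Big)^{u}\le(L_s/u)^u .
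\]
This proves~\eqref{eq:one}, and summing over the servers gives~\eqref{eq:all}.

For the two special cases, note that $n!\ge n^{n/2}$, since $i(n+1-i)\ge n$ for
$i\in[n]$. In (a) we also have $n/m_j\ge\sqrt n$, so
$B_j\ge\frac12a_jm_j\log n=M_j/2$. In (b) there are $(n!)^{a_j-1}=2^{B_j}$
equally likely matchings, and $B_j\ge\frac12(a_j-1)n\log n\ge M_j/4$.
\end{proof}

\subsection{Equality of the Two Bounds}
\label{sec:equal}

Let $pk(q)$ be the set of nonzero vertices of the polytope of packings. The
following is~\cite[Theorem~3.15]{BKS16}.

\begin{theorem}\label{th:equal}
$\lup=\llo=\max_{\bu\in pk(q)}L(\bu,\bM,p)$.
\end{theorem}

\begin{proof}
Fix $L>0$ and write $y_i=\log p_i$. Then $L\ge\lup$ if and only if the linear
program
\[
  \min\Big\{\sum_iy_i\ :\ y\ge0,\quad
  \sum_{i\in S_j}y_i\ge\log(M_j/L)\text{ for all }j\Big\}
\]
has value at most $\log p$. The program is feasible and bounded. By duality, its
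value is the maximum of $\sum_ju_j\log(M_j/L)$ over all packings, or
equivalently over the vertices of their polytope. The inequality
$\sum_ju_j\log(M_j/L)\le\log p$ is trivial for $\bu=0$, and otherwise says that
$L\ge L(\bu,\bM,p)$. So the three quantities have the same upper bounds $L$, and
are equal.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

\paragraph{The Constant for Perfect Matchings}
In the setting of Theorem~\ref{th:lower}(b), the bound is printed
in~\cite{BKS16} as~\eqref{eq:all} with $\bM$ in place of $\bB$. In that form it
is false. Take $q=S_1(x,y)$, $p=1$ and $u_1=1$. The relation is a permutation,
and its index can be sent in $\lceil\log n!\rceil\le n\log n=M_1/2$ bits. The
server then reports every answer, while the printed bound allows only half of
them. The argument of~\cite{BKS16} gives the constant $1$ relative to the
entropy and the constant $4$ relative to $M_j$, and part (b) contains both
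statements. The example also shows that the constant $1$ is best possible.

\paragraph{The Degree Condition}
The upper bound in~\cite[Theorem~3.4]{BKS16} is stated as $O(\lup)$ for constant
$\beta$. Theorem~\ref{th:upper} loses a polylogarithmic factor in that case, as
does~\cite{BKS14}, and some loss cannot be avoided. If $p$ values of degree
$m/p$ are hashed to $p$ servers, then with high probability some server receives
$\Omega(\log p/\log\log p)$ of those values. We have not tried to recover the
exact tail estimates in the appendix of~\cite{BKS16}.

\paragraph{Other Distributions}
The proof of~\eqref{eq:one} uses three facts about the input: the relations are
independent, each tuple lies in $S_j$ with probability $m_j/n^{a_j}$, and
$\P(T\subseteq S_j)\le2^{-|T|B_j/m_j}$ for every $T$. It therefore applies
without change when $S_j$ is a uniform subset of $[n]^{a_j}$ of size
$m_j<n^{a_j}$, with $B_j=m_j\log(n^{a_j}/m_j)$.

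\section{Related Work}
\label{sec:related}

\paragraph{One-Round Lower Bounds}
Beame, Koutris and Suciu proved the bound for perfect matchings in~\cite{BKS13}
and for unequal cardinalities in~\cite{BKS14}; we have followed the statement
in~\cite{BKS16}. The hard distribution, the notion of a known tuple, and the
division of the proof into two steps are theirs. Later variants, for worst-case
inputs~\cite{KBS16} and for heterogeneous machines~\cite{FK25}, retain the
combination of an entropy estimate with Friedgut's
inequality~\cite{Friedgut04}. See~\cite{KSS18} for a survey of the area.

\paragraph{Counting Certified Tuples}
Arguments that count the inputs consistent with a message are familiar from
one-way communication, for example in the work of Goel, Kapralov and
Khanna~\cite{GKK12}. The closest statement to Lemma~\ref{lem:relation} that we
know is due to Hajiaghayi, Monemizadeh and Yang~\cite[Lemma~4.2]{HMY26}. In a
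streaming lower bound, they use entropy to bound the number of elements that a
memory state certifies, for any random set with exponentially small inclusion
probabilities. Lemma~\ref{lem:relation} is the same principle applied
to~\eqref{eq:inclusion}, a single estimate that covers both domain sizes
of~\cite{BKS16}.

\paragraph{Product Inequalities}
Lemma~\ref{lem:average} is due to Finner~\cite{Finner92}, and proofs of such
inequalities by induction on the coordinates go back to Loomis and
Whitney~\cite{LW49}. For tight packings it is Friedgut's inequality with
averages in place of sums, so we have proved that ingredient rather than avoided
it. The saving comes from applying it to the conditional probabilities $g_j$.
Slack in the packing then costs nothing, zero weights need no limit, and there
are no powers of $n$ to track.

\paragraph{The HyperCube Algorithm}
Shares were introduced for MapReduce joins by Afrati and Ullman~\cite{AU10}.
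Joglekar and R\'e~\cite{JR16} bound the load of this algorithm through its
moments, and Appendix~\ref{sec:hashing} follows their method.

\section{Conclusion}
\label{sec:conclusion}

The one-round lower bound rests on two facts. A message that certifies many
tuples is rarely sent, and the packing constraints allow the variables of an
answer to be averaged out one at a time. Both have proofs of a few lines.

The argument needs the messages about different relations to be independent,
and this fails after the first round. It would be interesting to know whether
the multi-round bounds of~\cite{BKS16}, which restrict how tuples are routed,
have an equally direct proof.

\appendix

\section{Hashing}
\label{sec:hashing}

\begin{proof}[Proof of Lemma~\ref{lem:hashing}]
Fix a server. Say that a tuple of $S_j$ \emph{hits} if it is sent to that
server, and let $X$ be the number of tuples that hit. Put
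$\Lambda=(1+\beta d)^{a_j}m_j/p_{S_j}$.

Take $0\le r<d$ and tuples $t_1,\dots,t_r\in S_j$, not necessarily distinct.
Condition on the event that they all hit. This fixes the hash of each value that
they have in each column, and leaves all other hash values independent and
uniform. For $t\in S_j$, let $U(t)$ be the set of columns in which $t$ agrees
with at least one of $t_1,\dots,t_r$. Then $t$ hits with conditional probability
$p_{U(t)}/p_{S_j}$.

A tuple with $U(t)=U$ has one of at most $d^{|U|}$ combinations of values on
$U$. By lightness, there are at most $(\beta d)^{|U|}m_j/p_U$ such tuples.
Summing over the sets $U$ of columns,
\[
  \E[X\mid t_1,\dots,t_r\text{ all hit}]
  \le\sum_U(\beta d)^{|U|}\frac{m_j}{p_U}\cdot\frac{p_U}{p_{S_j}}=\Lambda .
\]
Multiply by the probability that $t_1,\dots,t_r$ all hit, and sum over all such
sequences. This gives $\E[X^{r+1}]\le\Lambda\,\E[X^r]$, and hence
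$\E[X^d]\le\Lambda^d$. By Markov's inequality, $\P(X>2\Lambda)\le2^{-d}$.
\end{proof}

\end{document}
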